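# A SHARP INTEGRAL TEST FOR STRONG CONVERGENCE OF MANN'S ITERATION WITH ERGODIC MEANS AND SYMMETRIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saeidi proved weak convergence of a Mann iteration that composes resolvents of equilibrium problems, projection steps for variational inequalities and means of a nonexpansive semigroup. We study its strong convergence for Cesàro or Abel means of an odd one-parameter semigroup. The averaging times satisfy $n\le t_n\le n\omega(n)$, with $\omega\ge1$ nondecreasing, and the other parameters stay in compact subintervals of their admissible ranges. When the equilibrium problems and variational inequalities come from even convex functions, strong convergence holds for all such data and times if and only if $\sum 1/(n\log n\,\omega(n))=\infty$. For quadratic functions the exact condition is $\sum 1/(n\log n\sqrt{\omega(n)})=\infty$, and the counterexamples are linear.

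2020 *Mathematics Subject Classification*: 47H09, 47H20, 47J25, 47A35.

*Key words and phrases*: Equilibrium problem, Ergodic mean, Mann iteration, Odd semigroup, Quadratic residue, Strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. We consider three kinds of constraints on a point $x\in C$.

The first is that $x$ belong to the common fixed point set $Fix(\mathcal S)$ of a strongly continuous semigroup $\mathcal S=\{T(s):s\ge0\}$ of nonexpansive self-mappings of $C$. The *Cesàro* and *Abel means* of $\mathcal S$ with averaging time $t>0$ are

$$T(\mu_t)x=\int_0^\infty\rho(s)\,T(ts)x\,ds,$$

where $\rho=1_{[0,1]}$ and $\rho(s)=e^{-s}$, respectively. We fix either of these two kernels.

The other two constraints are membership in sets of the form

$$EP(F)=\{x\in C:F(x,y)\ge0,\ \forall y\in C\},\qquad VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$

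Here $F$ is a monotone bifunction and $A$ is $\alpha$-inverse-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. The resolvent $z=J_r^Fx\in C$ is determined by $rF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

To find a point of $\mathcal F=Fix(\mathcal S)\cap\bigcap_{j=1}^MEP(F_j)\cap\bigcap_{k=1}^NVI(C,A_k)$, Saeidi [15] introduced an iteration which, for the means above, reads

$$\begin{cases}u_n=J^{F_M}_{r_{M,n}}\cdots J^{F_1}_{r_{1,n}}x_n,\\ v_n=P_C(I-\lambda_{N,n}A_N)\cdots P_C(I-\lambda_{1,n}A_1)u_n,\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_nT(\mu_{t_n})v_n.\end{cases}\tag{1.1}$$

We always assume that $x_1\in C$ and

$$\alpha_n\in[a,b]\subset(0,1),\qquad\lambda_{k,n}\in[c,d]\subset(0,2\alpha),\qquad0<\inf_n r_{j,n}\le\sup_n r_{j,n}<\infty.\tag{1.2}$$

By [15, Theorem 4.1], under the standard assumptions on the bifunctions, $\{x_n\}$ converges weakly whenever $\mathcal F\ne\varnothing$ and $t_n\to\infty$.

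For general data one cannot expect more; see Genel and Lindenstrauss [9], Hundal [10] and, for means, Bauschke and Tung [6]. The classical remedy is symmetry. Strong convergence holds for gradient flows of even convex functions [8], for means of odd semigroups [2], for iterates of an odd averaged mapping [3], and for the proximal method with an odd operator [7]. Recent linear results allow the operator to vary through a relaxation parameter [5] or along a decreasing sequence of positive contractions [1]. None of these results covers (1.1), where a changing mean is composed with other mappings. The divergent linear products of [11, 14] do not settle the matter either, since they use projections in an unrestricted order, whereas (1.1) visits every constraint in every step.

We show that, for symmetric data, the answer depends on how much the averaging times may fluctuate. Let $\omega:\mathbb N\to[1,\infty)$ be nondecreasing, and suppose that

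$$n\le t_n\le n\,\omega(n),\quad\forall n\ge1.\tag{1.3}$$

In Section 2 we define *$p$-symmetric data* for $1\le p\le2$. The semigroup is odd, and the $F_j$ and $A_k$ come from even convex functions. These functions need no homogeneity when $p=1$, and the case $p=2$ includes quadratic forms. We prove that (1.1) converges strongly for all $p$-symmetric data and all parameters satisfying (1.2) and (1.3) if and only if

$$\sum_{n\ge2}\frac1{n\log n\;\omega(n)^{1/p}}=\infty.\tag{1.4}$$

Sufficiency is proved in Section 3 and necessity in Section 4. In particular, for each $\varepsilon>0$ there are linear data for which (1.1) converges strongly with $t_n=n$, but only weakly after these times are multiplied by suitable factors between $1$ and $(\log\log(n+16))^{2+\varepsilon}$.

## 2. Preliminaries

We write $X\lesssim Y$ or $X=O(Y)$ for an inequality up to a constant factor, and $X\asymp Y$ if it holds in both directions.

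Let $1\le p\le2$. A lower semicontinuous convex function $f$ from a symmetric convex set into $[0,\infty)$ is called *$p$-even* if

$$f(\eta x)\le|\eta|^pf(x)\quad\text{whenever }|\eta|\le1.$$

Every real-valued, even, lower semicontinuous convex function becomes $1$-even after $f(0)$ is subtracted. Bounded nonnegative quadratic forms are $2$-even.

The data in (1.1) are called *$p$-symmetric* if:

(S1) $C=-C$ and $T(s)(-x)=-T(s)x$ for all $s\ge0$ and $x\in C$;

(S2) $F_j(x,y)=f_j(y)-f_j(x)$, where $f_j$ is $p$-even on $C$;

(S3) $A_k=\nabla g_k$, where $g_k$ is $p$-even on $H$ and has a $\frac1\alpha$-Lipschitz gradient.

Then $0\in\mathcal F$, the $F_j$ satisfy the conditions (A1)–(A4) of [15], and the $A_k$ are $\alpha$-inverse-strongly monotone by [4]. Translation by $h$ changes $\mu_t$ by at most $2h/t$ in total variation, so $\{\mu_{t_n}\}$ is left regular when $t_n\to\infty$. Hence the following is a special case of [15, Theorem 4.1].

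**Lemma 2.1.** ([15]). *If the data are $p$-symmetric, (1.2) holds and $t_n\to\infty$, then the sequence (1.1) converges weakly to a point of $\mathcal F$.*

The next two lemmas adapt the uses of symmetry in [8] and in [2, 3], respectively.

**Lemma 2.2.** *Let the data be $p$-symmetric. Let $V_\theta$ be one of the families $J^{F_j}_\theta$ or $P_C(I-\theta A_k)$, with $\theta$ in the corresponding range of (1.2). For $w,w'\in C$, put $\varepsilon=\|w\|^2-\|V_\theta w\|^2$ and $\varepsilon'=\|w'\|^2-\|V_{\theta'}w'\|^2$. Then*

$$\|w-V_\theta w\|^2\lesssim\varepsilon,\qquad|\langle w-V_\theta w,V_{\theta'}w'\rangle|\lesssim\eta^{-1}\varepsilon+\eta^{p-1}\varepsilon',\quad\forall\eta\in(0,1].$$

*The constants depend only on $\alpha$ and the range of $\theta$.*

*Proof.* Put $z=V_\theta w$ and $z'=V_{\theta'}w'$. For a resolvent, the first estimate follows from firm nonexpansiveness and $V_\theta0=0$. For a projection step it follows from

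$$\|z\|^2\le\|w\|^2-\theta(2\alpha-\theta)\|A_kw\|^2-\|w-\theta A_kw-z\|^2.$$

With $f=f_j$ or $f=g_k$, we have

$$\langle w-z,y-z\rangle\le\theta(f(y)-f(z))+\|w-z\|^2,\quad\forall y\in C.$$

For a resolvent this is immediate from the definition. For a projection step, the left side is at most $\theta\langle\nabla f(w),y-z\rangle$, and convexity and the Lipschitz condition give $\langle\nabla f(w),y-z\rangle\le f(y)-f(z)+\frac1{2\alpha}\|w-z\|^2$.

Since $\langle w-z,z\rangle\le\varepsilon/2$, it follows that $\langle w-z,y\rangle+\theta f(z)\le\theta f(y)+O(\varepsilon)$. Taking $y=0$ gives $f(z)\lesssim\varepsilon$, and likewise $f(z')\lesssim\varepsilon'$. Now take $y=\pm\eta z'$. ∎

Put $\bar\rho=\int_0^\infty s\rho(s)ds$ and $\rho^*(s)=\bar\rho^{-1}\int_s^\infty\rho$. For both kernels, $\rho^*$ is a probability density and $\rho^*\le2\rho$. Let $T(\mu_t^*)$ be the mean with kernel $\rho^*$.

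**Lemma 2.3.** *Assume (S1). For $v\in C$ and $t>0$, put $z=T(\mu_t)v$, $z_*=T(\mu_t^*)v$ and $\varepsilon=\|v\|^2-\|z\|^2$. Define $z',z_*',\varepsilon'$ in the same way from $v',t'$. Then*

$$\|z_*-z\|^2\le2\varepsilon,\qquad\Big|\frac{\langle v-z,z_*'\rangle}t+\frac{\langle z_*,v'-z'\rangle}{t'}\Big|\le\frac\varepsilon{2t}+\frac{\varepsilon'}{2t'}.$$

*Proof.* Write $v(r)=T(r)v$ and $v'(r)=T(r)v'$. Since $\|v(r)\|\le\|v\|$, we have $\|z_*-z\|^2\le2\int\rho(s)\|v(ts)-z\|^2ds\le2\varepsilon$.

By oddness, $\|v(r+h)\pm v'(r'+h)\|\le\|v(r)\pm v'(r')\|$ for $h>0$. Therefore

$$2|\langle v(r),v'(r')\rangle-\langle v(r+h),v'(r'+h)\rangle|\le\|v(r)\|^2-\|v(r+h)\|^2+\|v'(r')\|^2-\|v'(r'+h)\|^2.$$

Put $r=ts$ and $r'=t's'$, integrate against $\rho^*(s)\rho^*(s')\,ds\,ds'$, multiply by $\bar\rho/h$, and let $h\downarrow0$. For every bounded continuous function $g$, scalar or vector valued, a change of variables gives

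$$\frac{\bar\rho}h\int_0^\infty\rho^*(s)\big(g(ts)-g(ts+h)\big)ds\to\frac1t\Big(g(0)-\int_0^\infty\rho(s)g(ts)ds\Big).$$

Together with $\int\rho(s)\|v(ts)\|^2ds\ge\|z\|^2$, this yields the second estimate. ∎

The remaining lemmas are needed for the counterexample. We denote the convex conjugate of $f$ by $f^*$.

**Lemma 2.4.** *Let $f:H\to\mathbb R$ be continuous and convex, let $F(x,y)=f(y)-f(x)$, and let $W_n:H\to H$ be nonexpansive. Given $w_n,q_n\in H$, put $\hat x_n=w_n+q_n$ and*

$$\delta_n=f(w_n)+f^*(q_n)-\langle w_n,q_n\rangle,\qquad\varepsilon_n=\|\hat x_{n+1}-\hat x_n-\alpha_n(W_nw_n-w_n-q_n)\|.$$

*If $x_1=\hat x_1$ and $x_{n+1}=(1-\alpha_n)x_n+\alpha_nW_nJ_1^Fx_n$, then*

$$\sup_n\|x_n-\hat x_n\|\le\Big(2\sum_n\delta_n\Big)^{1/2}+\sum_n\varepsilon_n.$$

*Proof.* Let $u=J_1^Fx_n$. Then $\langle x_n-u,u-w_n\rangle\ge f(u)-f(w_n)$ and $\langle q_n,u\rangle\le f(u)+f^*(q_n)$. Hence $\langle x_n-u-q_n,u-w_n\rangle\ge-\delta_n$, which gives $\|u-w_n\|^2\le\|x_n-\hat x_n\|^2+2\delta_n$. Consequently,

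$$\|x_{n+1}-\hat x_{n+1}\|\le(\|x_n-\hat x_n\|^2+2\delta_n)^{1/2}+\varepsilon_n,$$

and the assertion follows by induction. ∎

Let $Q\ge5$ be prime. On the real space $L^2(\mathbb R/Q\mathbb Z)$, with Lebesgue measure of total mass $Q$, let $U_sx=x(\cdot+s)$ and let $\partial$ denote differentiation. Fix a smooth function $\varphi$, supported in $[0,1]$ and independent of $Q$, such that $\psi=\int_0^1U_{-s}\varphi\,ds$ has norm one.

A *packet* is a function $z=\int U_s\psi\,d\pi(s)$, where $\pi$ is a signed measure of total variation at most $3$. A packet and its first two derivatives have $L^1$ and $L^2$ norms $O(1)$.

Let $\chi$ be the Legendre symbol modulo $Q$. Put $\sigma_Q(s)=1$ if $\chi(\lfloor s\rfloor)=1$, and $\sigma_Q(s)=0$ otherwise. We use the classical identity behind Paley's construction [13]:

$$\sum_{r\bmod Q}\chi(r)\chi(r+k)=-1\quad\text{for }k\not\equiv0\pmod Q.\tag{2.1}$$

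**Lemma 2.5.** *For every packet $z$ there is a smooth function $\gamma$ of mean zero such that the following hold for $l=0,1,2$, with constants depending only on $\varphi$.*

(i) $\|\partial^l\gamma\|_\infty\lesssim1$.

(ii) *$\|\int_Ih(s)U_{-s}\partial^l\gamma\,ds\|\lesssim Q$ for every interval $I$ of length at most $Q$ and every measurable $h$ with $|h|\le1$.*

(iii) *The vector $\bar z=\frac1Q\int_0^Q\sigma_Q(s)U_{-s}\gamma\,ds$ satisfies $\|\bar z-z\|\lesssim Q^{-1/2}$.*

*Proof.* Put $X=\sum_{r\bmod Q}\chi(r)U_r$, $\tilde z=\int U_s\varphi\,d\pi(s)$ and $\gamma=2X\tilde z$. The mean of $\gamma$ is zero because $\sum\chi(r)=0$. The integer translates of $\varphi$ have bounded overlap, which gives (i).

By (2.1), $X^*X=QI-\sum_kU_k$. The last sum is $Q$ times an orthogonal projection, so $\|X\|\le\sqrt Q$. The function $\int_Ih(s)U_{-s}\partial^l\tilde z\,ds$ is bounded pointwise by $\|\partial^l\tilde z\|_{L^1}$, so its norm is $O(\sqrt Q)$. Applying $2X$ proves (ii).

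Finally, $2\sigma_Q=\chi^2+\chi$ on the integers, and (2.1) gives

$$\bar z=z-\frac1Q\sum_{k\bmod Q}(1+\chi(k))U_kz.$$

The sum is pointwise $O(1)$, which proves (iii). ∎

## 3. Strong Convergence

We first show that the test is sufficient.

**Theorem 3.1.** *Let $1\le p\le2$, and let $\omega\ge1$ be nondecreasing and satisfy (1.4). Suppose that the data are $p$-symmetric and that (1.2) and (1.3) hold. Then the sequence (1.1) converges strongly to a point of $\mathcal F$.*

*Proof.* By Lemma 2.1, $x_n\rightharpoonup\bar x\in\mathcal F$. Put $e_n=\|x_n\|^2-\|x_{n+1}\|^2$. Then $e_n\ge0$ and $\sum e_n<\infty$. Introduce the clock

$$\tau_1=0,\qquad\tau_{n+1}=\tau_n+\alpha_nt_n,\tag{3.1}$$

and call $[\tau_n,\tau_{n+1})$ the *$n$th cell*. Let $x(\tau)$ be the piecewise affine curve with $x(\tau_n)=x_n$. On the $n$th cell put $e(\tau)=e_n$ and $t(\tau)=t_n$. Constants may depend on the data, on $x_1$ and on the bounds in (1.2). The argument has four steps.

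**Step 1.** For all $\eta\in(0,1]$ and all $\tau,s$ in the interiors of cells,

$$|\langle\dot x(\tau),x(s)\rangle+\langle x(\tau),\dot x(s)\rangle|\lesssim\eta^{-1}\Big(\frac{e(\tau)}{t(\tau)}+\frac{e(s)}{t(s)}\Big)+\eta^{p-1}\Big(\frac{e(s)}{t(\tau)}+\frac{e(\tau)}{t(s)}\Big).\tag{3.2}$$

*Proof of Step 1.* Let $x_n=w_n^0,w_n^1,\dots,w_n^{M+N}=v_n$ be the successive points computed in (1.1), and put $z_n=T(\mu_{t_n})v_n$. The norms along this chain are nonincreasing, and

$$e_n=\alpha_n(\|x_n\|^2-\|z_n\|^2)+\alpha_n(1-\alpha_n)\|x_n-z_n\|^2.$$

So each decrement of the squared norm is $O(e_n)$. By Lemmas 2.2 and 2.3, the points $w_n^i$, $z_n$, $T(\mu^*_{t_n})v_n$ and $x(\tau)$, for $\tau$ in the $n$th cell, all lie within $O(\sqrt{e_n})$ of $x_n$.Let $\tau$ and $s$ belong to the $n$th and $m$th cells. Then

$$-t_n\dot x(\tau)=\sum_{i=1}^{M+N}(w_n^{i-1}-w_n^i)+(v_n-z_n).$$

Lemma 2.2 gives $|\langle w_n^{i-1}-w_n^i,w_m^i\rangle|\lesssim\eta^{-1}e_n+\eta^{p-1}e_m$. Replacing $w_m^i$ by $x(s)$ costs $O(\sqrt{e_ne_m})$, and $\sqrt{e_ne_m}\le\eta^{-1}e_n+\eta^{p-1}e_m$ because $p\le2$. The same estimates hold with $n$ and $m$ interchanged. The two terms containing $v_n-z_n$ and $v_m-z_m$ are estimated together by Lemma 2.3, after the same kind of replacement. This proves (3.2).

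**Step 2.** There is a sequence of integers $L\to\infty$ such that, with $\omega_L=\omega(L^5)$,

$$\omega_L/L\to0,\qquad\omega_L^{1/p}\sum_{n=L}^{L^5}e_n\to0.\tag{3.3}$$

*Proof of Step 2.* Put $L_i=2^{5^i}$. The sums of $1/(n\log n)$ over $[L_i,L_{i+1})$ are bounded, so (1.4) gives $\sum_i\omega(L_{i+1})^{-1/p}=\infty$. The numbers $d_i=i^{-2}+\sum_{n=L_i}^{L_{i+1}}e_n$ are summable. Hence $\omega(L_{i+1})^{1/p}d_i\to0$ along a subsequence. On that subsequence, eventually $\omega(L_{i+1})\le i^4$, and (3.3) follows.

For these integers $L$, define

$$\Psi_L(\tau)=L^{-4}\int_\tau^{\tau+L^4}\langle x(\tau),x(s)\rangle\,ds.$$

Almost everywhere, $\dot\Psi_L(\tau)$ is the average over $s\in[\tau,\tau+L^4]$ of the expression estimated in (3.2).

**Step 3.** For every fixed $k$,

$$\limsup_L|\Psi_L(\tau_{L^5})-\Psi_L(\tau_k)|\lesssim\sum_{n\ge k}e_n.$$

*Proof of Step 3.* Note that $\int d\tau/t(\tau)\le1$ over each cell.

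First integrate over $\tau\in[\tau_k,\tau_L]$, using $\eta=1$. The first bracket in (3.2) contributes at most $2\sum_{n\ge k}e_n$. For large $L$ we have $\tau_L\le L^2\omega_L\le L^4$, while $\tau_m\ge am(m-1)/2$. Thus $s$ meets only cells of index $O(L^2)$, and the second bracket contributes

$$O\big(L^{-4}(L\cdot L^2\omega_L+L\omega_L\cdot L^2)\big)=o(1).$$

Next integrate over $\tau\in[\tau_L,\tau_{L^5}]$. The cell of index $L^5$ is longer than $L^4$ for large $L$, so only cells with indices in $[L,L^5]$ occur. If $\tau$ lies in the $m$th cell and $m\ge4$, then

$$\int_{|s-\tau|\le L^4}\frac{ds}{t(s)}\lesssim\frac{L^4}m.\tag{3.4}$$

Indeed, cells of index at least $m/2$ contribute at most $4L^4/m$. The remaining cells contribute at most $m/2$, and they can meet the interval only if $L^4\gtrsim m^2$.

The $m$th cell has length at most $m\omega_L$. By (3.2), (3.4) and Fubini's theorem,

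$$|\Psi_L(\tau_{L^5})-\Psi_L(\tau_L)|\lesssim(\eta^{-1}+\eta^{p-1}\omega_L)\sum_{n=L}^{L^5}e_n.$$

With $\eta=\omega_L^{-1/p}$, this tends to zero by (3.3).

**Step 4.** $x_n\to\bar x$.

*Proof of Step 4.* Weak convergence gives $\Psi_L(\tau_k)\to\langle x_k,\bar x\rangle$. The integral defining $\Psi_L(\tau_{L^5})$ involves a single cell, so $\Psi_L(\tau_{L^5})\to\lim_n\|x_n\|^2$. Letting $k\to\infty$ in Step 3, we obtain $\lim_n\|x_n\|^2=\|\bar x\|^2$. Together with weak convergence, this proves the theorem. ∎

## 4. Weak Convergence without Strong Convergence

We now show that the test is necessary, even for a linear isometry group and one equilibrium problem.

**Theorem 4.1.** *Let $1\le p\le2$, let $\omega\ge1$ be nondecreasing, and suppose that the series in (1.4) converges. Let $\{\alpha_n\}\subset[a,b]\subset(0,1)$. Then there are a separable Hilbert space $H$, a strongly continuous group $\{T(s)\}$ of linear isometries of $H$, a continuous $p$-even function $f$ on $H$, times satisfying (1.3), and $x_1\in H$, such that*

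$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT(\mu_{t_n})J_1^Fx_n,\qquad F(x,y)=f(y)-f(x),$$

*converges weakly and has no strongly convergent subsequence. If $p=2$, then $f$ is a quadratic form, so all the mappings are linear.*

As in [10, 11, 14], we move a unit vector through orthogonal subspaces with summable losses. On the clock (3.1), the resolvent acts as a friction of strength $1/t_n$. Short averaging times pin an auxiliary coordinate at zero, in the manner of the Zeno effect [12], and long ones leave it free. This switches a coupling between two subspaces on and off. We switch according to quadratic residues and use first-order averaging [16].

*Proof.* Let $j_0$ be a large integer, to be chosen last. For $j\ge j_0-1$, put

$$R_j=\exp\big((25/24)^j\big),\qquad N_j=\lceil R_j^{200}\rceil,\qquad\Omega_j=\min\{(\omega(N_j)/2)^{1/p},R_j\},$$

$$t_j^-=2N_j,\qquad t_j^+=2N_j\Omega_j^p,\qquad\kappa_j=\frac1{aN_j^2},\qquad\theta_j=R_j^{-25}.$$

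The sums of $1/(n\log n)$ over $(N_{j-1},N_j]$ tend to $\log(25/24)$. The hypothesis therefore gives

$$\sum_j\Omega_j^{-1}<\infty.\tag{4.1}$$

In particular, we may assume that $\Omega_j\ge1$.

For $j\ge j_0$, choose a prime $Q_j\in[R_j^{10},2R_j^{10}]$. Put $E_j=L^2(\mathbb R/Q_j\mathbb Z)$, let $\psi_j$ be the copy of $\psi$ in $E_j$, and set $\beta_j=\kappa_{j-1}/(10\|\partial\psi\|)$. On $E=\bigoplus_jE_j$, consider the skew-adjoint operator $D=\bigoplus_j\beta_j\partial$.

All constants below are independent of $j$ and $j_0$. When $j$ is fixed, we write $R,Q,\kappa,\beta$ for $R_j,Q_j,\kappa_j,\beta_j$. For large $j_0$,

$$N_{j-1}\asymp R^{192},\quad\kappa\asymp\beta R^{-16},\quad\beta t_j^+\lesssim R^{-182},\quad\theta_{j-1}=R^{-24},\quad t_{j-1}^+\le N_j.\tag{4.2}$$

We proceed in six steps.

**Step 1.** Construction of the times and of a reference curve.

*Proof of Step 1.* For each $j\ge j_0$, solve on $\mathbb R\oplus E_{j+1}$ the system

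$$\dot\ell=-\kappa\langle y,\psi_{j+1}\rangle,\qquad\dot y=Dy+\kappa\ell\psi_{j+1},\qquad(\ell,y)(0)=(1,0).\tag{4.3}$$

Put $(\ell,y)=(1,0)$ for negative time. The generator of (4.3) is skew-adjoint, so $\ell^2+\|y\|^2=1$.

The pair $(\cos\kappa\tau,\sin(\kappa\tau)\psi_{j+1})$ solves (4.3) with an error of norm at most $\|D\psi_{j+1}\|=\kappa/10$. Hence $\ell(2/\kappa)\le\cos2+1/5<0$, and $\ell$ has a first zero $\Delta_j\in(0,2/\kappa)$. Moreover,

$$y(\tau)=\kappa\int_0^\tau\ell(r)e^{(\tau-r)D}\psi_{j+1}\,dr$$

is a packet for $0\le\tau\le3/\kappa$.

We define the times recursively, together with the clock (3.1) and labels $\sigma_n\in\{0,1\}$. *Stage $j$* consists of the indices $n_j\le n<n_{j+1}$, where $n_{j_0}=1$.

* For $n_j\le n<N_j$, put $\sigma_n=1$ and $t_n=\max\{n,t_{j-1}^+\}$. If $j=j_0$, put $t_n=n$ instead.
* For $n\ge N_j$, as long as $\tau_n-\tau_{N_j}<\Delta_j$, put $\sigma_n=\sigma_Q(\beta(\tau_n-\tau_{N_j}))$. Let $t_n=t_j^-$ if $\sigma_n=1$, and $t_n=t_j^+$ otherwise.

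The first index at which the second rule ceases to apply is $n_{j+1}$. Under that rule every cell has length at least $2aN_j$, while $\Delta_j<2aN_j^2$. Thus $n_{j+1}\le2N_j$. Since $t_j^+\le N_j\omega(N_j)$, condition (1.3) holds.

Put $z_{j_0}=\psi_{j_0}$ and, with $y$ the solution of (4.3) for the index $j$,

$$z_{j+1}=e^{(\tau_{N_{j+1}}-\tau_{N_j}-\Delta_j)D}y(\Delta_j).$$

Each $z_j\in E_j$ is a packet of norm one. Let $\gamma_j$ and $\bar z_j$ be given by Lemma 2.5.

When working in stage $j$, we shift the clock so that $\tau_{N_j}=0$. The interval $I_j=[\tau_{n_j},\tau_{n_{j+1}}]$ is then contained in $[-N_j^2,3/\kappa]$, so $|I_j|\lesssim1/\kappa$. On it, define the reference curve

$$\xi(\tau)=\ell(\tau)e^{\tau D}z_j+y(\tau)\in E_j\oplus E_{j+1}.$$

Then $\|\xi\|=1$ and $\|\dot\xi-D\xi\|\le2\kappa$. The stage ends within time $t_j^+$ after $\Delta_j$. So the final value of $\xi$ differs from the initial value of the next reference curve by at most $2\kappa t_j^+\lesssim R^{-6}$.

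For $m=(m_1,m_2)\in\mathbb R^2$, write $m^\perp=(-m_2,m_1)$. For $x\in E$ and $i\ge j_0$, put

$$L_ix=(\langle x,\gamma_i\rangle,\langle x,\psi_{i+1}\rangle),\qquad K_ix=L_i^*(L_ix)^\perp=\langle x,\gamma_i\rangle\psi_{i+1}-\langle x,\psi_{i+1}\rangle\gamma_i.$$

By Lemma 2.5(i), $\|L_i\|+\|K_i\|\lesssim R_i^5$.

**Step 2.** There is a Lipschitz curve $\zeta:I_j\to E_j\oplus E_{j+1}$, with smooth values, such that in the interior of the $n$th cell

$$\|\zeta-\xi\|\lesssim R^{-6},\qquad\|\dot\zeta-(D+\sigma_n\kappa K_j)\zeta\|\lesssim\kappa/R,\tag{4.4}$$

$$\|\dot\zeta\|+\|D\zeta\|\lesssim\beta,\qquad\|D\dot\zeta\|+\|D^2\zeta\|\lesssim\beta^2.\tag{4.5}$$

Furthermore, $|L_i\zeta|\le B$ for all $i$, where $B$ is independent of $j$ and $j_0$.

*Proof of Step 2.* Put $\sigma(\tau)=\sigma_n$ on the $n$th cell, and let

$$\Theta(\tau)=\kappa\int_{\tau_{n_j}}^\tau\big(\sigma(r)e^{-rD}\gamma_j-1_{\{r\ge0\}}\bar z_j\big)dr.$$

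Suppose first that $\sigma(r)$ is replaced by $\sigma_Q(\beta r)$ for $r\ge0$. On each side of zero, the integrand then has period $Q/\beta$ and mean zero. Complete periods cancel, and Lemma 2.5(ii) bounds what remains by $O(\kappa Q/\beta)=O(R^{-6})$.

The replacement affects $O(\beta|I_j|)$ cells. It therefore changes $\Theta$ by $O(\kappa R^5\beta|I_j|t_j^+)=O(R^{-177})$. The same argument applies to the first two spatial derivatives. Hence

$$\|\partial^l\Theta\|\lesssim R^{-6},\qquad\|\partial^l\dot\Theta\|\lesssim\kappa R^5\lesssim\beta,\qquad l=0,1,2.\tag{4.6}$$

For $h\in E_j$, define

$$\Gamma_\tau h=\ell(\tau)\langle z_j,h\rangle\psi_{j+1}-\langle y(\tau),\psi_{j+1}\rangle e^{\tau D}h.$$

Then $\|\Gamma_\tau\|\le2$. From the definitions and (4.3),

$$K_j\xi=\Gamma_\tau e^{-\tau D}\gamma_j,\qquad\dot\xi-D\xi=\kappa1_{\{\tau\ge0\}}\Gamma_\tau z_j,\qquad\Big\|\Big(\frac d{d\tau}-D\Big)\Gamma_\tau h\Big\|\lesssim\kappa\|h\|,$$

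the last for each fixed smooth $h$. Set $\zeta=\xi+\Gamma_\tau\Theta$. It follows that

$$\dot\zeta-D\zeta=\sigma_n\kappa K_j\xi+\kappa1_{\{\tau\ge0\}}\Gamma_\tau(z_j-\bar z_j)+O(\kappa R^{-6}).$$

Since $\|z_j-\bar z_j\|\lesssim R^{-5}$ and $\|K_j(\zeta-\xi)\|\lesssim R^{-1}$, we obtain (4.4). The bounds (4.5) follow from (4.3), (4.6) and the derivative bounds for packets.

Finally, $L_i\zeta=0$ unless $|i-j|\le1$. The $E_j$ component of $\zeta$ is a packet plus a vector of norm $O(R^{-6})$. Its $E_{j+1}$ component has $L^1$ norm $O(1)$. Since $\|\gamma_i\|_\infty\lesssim1$ and $\|\gamma_j\|\lesssim R^5$, the last assertion follows.

**Step 3.** Construction of the data and of an approximate orbit.

*Proof of Step 3.* Let $H=E\oplus\bigoplus_{i\ge j_0}\mathbb R^2$, and let $m_i(x)$ be the $i$th planar component of $x$. Extend $D$, $L_i$ and $K_i$ by zero on the planes. Put

$$\Lambda_ix=L_ix-\theta_i^{-1}m_i(x),\qquad G_ix=\kappa_i\Lambda_i^*(\Lambda_ix)^\perp,\qquad G=D+\sum_iG_i.$$

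The operators $G_i$ are skew-adjoint, and $\|G_i\|\lesssim\kappa_iR_i^{50}\asymp R_i^{-350}$. So $G$ is skew-adjoint, and $T(s)=e^{sG/\bar\rho}$ is a strongly continuous isometry group. For either kernel, Taylor's formula gives

$$\|T(\mu_t)w-w-tGw\|\le t^2\|G^2w\|,\quad\forall w\in\operatorname{dom}G^2.\tag{4.7}$$

On $\mathbb R^2$, let $\Phi(m)=B((1+|m|^2)^{p/2}-1)$. This function is convex. It is $p$-even because $(v+1)^{p/2}-v^{p/2}$ is nonincreasing in $v=|m|^{-2}$. Also, since $\Phi(m)\ge B(|m|-1)$,

$$\Phi(m)\le B\min\{|m|^p,|m|^2\},\qquad\Phi^*(q)\le B\ \text{ if }|q|\le B.\tag{4.8}$$

Define

$$\Phi_i(m)=\frac{\kappa_it_i^-}{\Omega_i}\Phi\Big(\frac{\Omega_im}{\theta_i}\Big),\qquad f(x)=\sum_i\Phi_i(m_i(x)).$$

By (4.8), $0\le f(x)\lesssim\|x\|^2$. Thus $f$ is continuous and $p$-even, and it is quadratic if $p=2$.

For $n$ in stage $j$, put $\zeta_n=\zeta(\tau_n)$ and $\xi_n=\xi(\tau_n)$. Call the index $i$ *pinned* at $n$ if $i>j$, or if $i=j$ and $\sigma_n=1$. Otherwise call it *free*. Let $w_n$ have $E$ component $\zeta_n$, let $q_n$ have $E$ component zero, and put

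$$(m_i(w_n),m_i(q_n))=\begin{cases}(\theta_iL_i\zeta_n,\ 0),&i\text{ free},\\(0,\ -t_n\kappa_i\theta_i^{-1}(L_i\zeta_n)^\perp),&i\text{ pinned}.\end{cases}$$

Then $\langle w_n,q_n\rangle=0$, and $\Lambda_iw_n=0$ for every free index. Therefore

$$Gw_n=(D+\sigma_n\kappa_jK_j+\kappa_{j+1}K_{j+1})\zeta_n+q_n/t_n.\tag{4.9}$$

Define $\hat x_n,\delta_n,\varepsilon_n$ as in Lemma 2.4, with $W_n=T(\mu_{t_n})$.

**Step 4.** $\sum_n\delta_n\lesssim\sum_{j\ge j_0}\Omega_j^{-1}$.

*Proof of Step 4.* We have

$$\delta_n=\sum_{i\text{ pinned}}\Phi_i^*(m_i(q_n))+\sum_{i\text{ free}}\Phi_i(\theta_iL_i\zeta_n).$$

If $i$ is pinned at $n$, then $n<2N_i$ and $t_n\le t_i^-$. By Step 2 and (4.8),

$$\Phi_i^*(m_i(q_n))=\frac{\kappa_it_i^-}{\Omega_i}\Phi^*\Big(-\frac{t_n}{t_i^-}(L_i\zeta_n)^\perp\Big)\lesssim\frac1{N_i\Omega_i}.$$

The sum over these $n$ is $O(1/\Omega_i)$.

In stage $j$, the only free indices that contribute are $j$ and $j-1$. The index $j$ is free in $O(1/(\kappa t_j^+))$ cells, each of which contributes $O(\kappa t_j^-\Omega_j^{p-1})$. Their total is $O(1/\Omega_j)$.

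It remains to treat $i=j-1$, for $j>j_0$. Put $h(\tau)=|\langle e^{\tau D}z_j,\psi_j\rangle|\le1$. By (4.2), (4.4) and (4.5), we have $|L_i\zeta_n|\le h(\tau)+O(R^{-6})$ throughout the $n$th cell. Convexity and the two upper bounds for $\Phi$ in (4.8) give

$$\Phi_i(\theta_iL_i\zeta_n)\lesssim N_i^{-1}\big(\Omega_i^{p-1}h(\tau)+\Omega_iR^{-12}\big).\tag{4.10}$$

The last term sums over the stage to $O(N_jN_i^{-1}\Omega_iR^{-12})=O(R^{-3})$.

Cut $I_j$ into consecutive intervals of length $P=Q/\beta$, the last possibly shorter. On each of them,

$$\int h\,d\tau\le\beta^{-1}\|z_j\|_{L^1}\|\psi_j\|_{L^1}\lesssim\beta^{-1}.$$

Throughout the stage, $t_n\ge t_i^+$. Moreover, the time elapsed in the stage by the end of the $n$th cell is $O(t_n^2)$. For $n<N_j$ it is at most $nt_n\le t_n^2$, and for $n\ge N_j$ it is $O(N_j^2)$. Thus, writing $t(\tau)=t_n$ on the $n$th cell, we have $t(\tau)\gtrsim\sqrt{kP}$ on the $(k+1)$st interval. There are $O(N_j^2/P)$ intervals, so

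$$\int_{I_j}\frac{h(\tau)}{t(\tau)}d\tau\lesssim\frac1\beta\Big(\frac1{t_i^+}+\frac{N_j}P\Big)\lesssim\frac{N_i}{\Omega_i^p}+\frac{N_j}Q.$$

Each cell has length at least $at_n$. Hence the first term of (4.10) sums to

$$O(\Omega_i^{-1}+\Omega_i^{p-1}R^{-2})=O(\Omega_i^{-1}),$$

where we used $\Omega_i\le R$. This proves Step 4.

**Step 5.** $\sum_n\varepsilon_n\lesssim\sum_{j\ge j_0}R_j^{-1}$.

*Proof of Step 5.* Write $\hat x_n=\zeta_n+o_n$, where $o_n$ is the planar part. For $n$ in stage $j$, (4.7) and (4.9) give

$$\begin{aligned}\varepsilon_n\le{}&\|\zeta_{n+1}-\zeta_n-\alpha_nt_n(D+\sigma_n\kappa K_j)\zeta_n\|+t_n\kappa_{j+1}\|K_{j+1}\zeta_n\|\\&+t_n^2\|G^2w_n\|+\|o_{n+1}-o_n\|.\end{aligned}$$

We sum each term over the stage. By (4.2), $\sum t_n\lesssim1/\kappa$ and $\beta^2\sum t_n^2\lesssim R^{-166}$.

By (4.4) and (4.5), the first term is $O(t_n\kappa/R+t_n^2\beta^2)$. At the last index there is an additional $O(R^{-6})$ from the change of stage. The sum is $O(R^{-1})$.

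The second term sums to $O(\kappa_{j+1}\kappa_j^{-1}R_{j+1}^5)=O(R_{j+1}^{-11})$.

For the third term, (4.5), (4.9) and Lemma 2.5(i) give $\|Gw_n\|\lesssim\beta R^9$ and $\|DGw_n\|\lesssim\beta^2$. Also $G_iGw_n=0$ for $i<j-1$, and $\sum_{i\ge j-1}\|G_i\|\lesssim\beta R^{48}$. Hence $\|G^2w_n\|\lesssim\beta^2R^{57}$, and the sum is $O(R^{-109})$.

Finally, $o_n$ has components only for $|i-j|\le1$. Each has the form $c_nL_i\zeta_n+c_n'(L_i\zeta_n)^\perp$, with $|c_n|+|c_n'|\lesssim R^{-24}$. The label $\sigma_n$ changes $O(\beta|I_j|)=O(R^{16})$ times, so the stage splits into $O(R^{16})$ blocks on which $c_n$ and $c_n'$ are monotone. We have $|L_i\zeta_n|\le B$ and $\|L_i\|\lesssim R^6$, and $\zeta$ has length $O(R^{16})$ by (4.5). So the fourth term sums to $O(R^{-24}R^{22})=O(R^{-2})$, including the change of stage.

**Step 6.** For large $j_0$, the orbit of $x_1=\hat x_1$ has the required properties.

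*Proof of Step 6.* We have $\|\hat x_n-\xi_n\|\lesssim R_{j_0}^{-6}$. By (4.1), Steps 4 and 5, and Lemma 2.4, we can choose $j_0$ so large that $\|x_n-\xi_n\|\le1/2$ for all $n$. Since $\|\xi_n\|=1$,

$$\langle x_n,\xi_n\rangle\ge1/2,\quad\forall n\ge1.$$

In stage $j$ the vector $\xi_n$ lies in $E_j\oplus E_{j+1}$, so $\xi_n\rightharpoonup0$. Therefore no subsequence of $\{x_n\}$ converges strongly. Weak convergence follows from Lemma 2.1, with $C=H$, $M=N=1$ and $A_1=0$. ∎

## 5. Applications

We combine the two theorems and record some special cases. Each statement holds for both Cesàro and Abel means.

**Corollary 5.1.** *Fix $p\in[1,2]$, a nondecreasing $\omega\ge1$ and $\{\alpha_n\}\subset[a,b]\subset(0,1)$. The following are equivalent.*

(i) *Condition (1.4) holds.*

(ii) *The sequence (1.1) converges strongly for all $p$-symmetric data, all $x_1\in C$ and all remaining parameters satisfying (1.2) and (1.3).*

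*For $p=2$, the equivalence remains true if (ii) is restricted to $C=H$, linear semigroups and quadratic functions.*

*Proof.* Apply Theorems 3.1 and 4.1. ∎

**Corollary 5.2.** *Let $\omega(n)=(\log\log(n+16))^q$, where $q\ge0$. Then assertion (ii) of Corollary 5.1 holds if and only if $q\le p$. In particular, the critical exponent is $1$ for general even convex functions and $2$ for quadratic ones.*

*Proof.* The series $\sum1/(n\log n(\log\log n)^{q/p})$ diverges exactly when $q\le p$. ∎

**Corollary 5.3.** *Let $\mathcal S$ be a strongly continuous semigroup of odd nonexpansive mappings on $H$, and let $C_1,\dots,C_N$ be nonempty symmetric closed convex sets. Suppose that $\alpha_n\in[a,b]\subset(0,1)$ and $n\le t_n\le n(\log\log(n+16))^2$. Then, for every $x_1\in H$, the sequence*

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT(\mu_{t_n})P_{C_N}\cdots P_{C_1}x_n$$

*converges strongly to a point of $Fix(\mathcal S)\cap C_1\cap\dots\cap C_N$.*

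*Proof.* The function $g_k=\frac12\operatorname{dist}(\cdot,C_k)^2$ is $2$-even, since $\eta C_k\subset C_k$ for $|\eta|\le1$. Its gradient $I-P_{C_k}$ is $1$-Lipschitz. Apply Theorem 3.1 with $C=H$, $M=1$, $F_1=0$ and $\lambda_{k,n}=1$. ∎

**Remark 5.4.** Corollary 5.1 characterizes the bands (1.3) in which every sequence of times gives strong convergence for all $p$-symmetric data. It does not classify individual sequences of times, and it does not cover general amenable semigroups. We have also not shown that the exponent in Corollary 5.3 is optimal when only projections are allowed.
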